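# Componentwise Relative Accuracy for Singular Vectors and URV Subspace Errors at Gap-Independent Cost in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *a posteriori* bounds of Fierro and Bunch control the subspace errors of a URV or ULV decomposition whose diagonal blocks have separated singular values. We show that, in exact real arithmetic with square roots, the errors themselves can be computed to relative accuracy $\varepsilon$ whenever $\sigma_k>\sigma_{k+1}$. So can every entry of the right singular vectors, and of the left singular vectors for nonzero singular values. For an $m\times n$ matrix with $m\ge n$ this takes $O(mn^2+n^2\log n\log\log(1/\varepsilon))$ operations, however small the gaps, entries or errors are. For the singular vectors of a square bidiagonal matrix the first term drops to $n^2\log^3n$. The main theorem concerns a polynomial of degree $d$ with $d$ distinct real roots. After nearly quadratic preprocessing, any polynomial of lower degree can be evaluated at all the roots, in order and to relative accuracy $\varepsilon$, in $O(d\log^3d)$ operations. In contrast, producing separated diagonal blocks can require $\Omega(\log\log(1/\mathrm{gap}))$ operations, already for matrices of order six.

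## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $m\ge n\ge2$, have the singular value decomposition (SVD) $A=U\Sigma V^T$, with $\sigma_1\ge\dots\ge\sigma_n$. Stewart [20, 21] proposed rank revealing URV and ULV decompositions as substitutes that are easier to update. A URV decomposition has the form

$$A=[U_{Rk}\ U_{R0}]\,R\,[V_{Rk}\ V_{R0}]^T,\qquad R=\begin{bmatrix}R_k&F\\0&G\end{bmatrix},$$

where the outer factors have $n$ orthonormal columns, $R$ is upper triangular, and $R_k$ has order $k$. In a ULV decomposition the middle factor is lower triangular.

Let $U_k$ and $V_k$ hold the first $k$ singular vectors. If $\sigma_k>\sigma_{k+1}$, the errors in the numerical nullspace and range are

$$\sin\theta=\|V_k^TV_{R0}\|,\qquad \sin\phi=\|U_k^TU_{R0}\|.\tag{1}$$

Fierro and Bunch [9] wanted a computable diagnostic for these errors. Under the separation condition

$$\sigma_{\min}(R_k)>\|G\|,\tag{2}$$

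their results give

$$\frac{\|F\|}{\|R\|+\|G\|}\le\sin\theta\le\frac{\|F\|\,\sigma_{\min}(R_k)}{\sigma_{\min}^2(R_k)-\|G\|^2},\qquad \sin\phi\le\frac{\|F\|\,\|G\|}{\sigma_{\min}^2(R_k)-\|G\|^2}.\tag{3}$$

They argued that good subspaces do not need a large gap, although a small gap can make the singular vectors harder to estimate. This raises the question of whether the errors (1) can be *measured* at a cost unaffected by the gap.

The bounds (3) do not settle it. They require (2), and the two bounds on $\sin\theta$ differ by a factor of at least the condition number of $R_k$. An SVD with small normwise error does not settle it either, because the numbers (1) may be smaller than that error.

For integer matrices, forward error bounds for diagonalization are known at a cost that depends on the bit length of the input. For real input, the usual passage from backward to forward error introduces the gap; see [1, 15] and the survey [18]. In floating point arithmetic, high relative accuracy is available for the singular values of bidiagonal matrices [8] and for the eigenvector entries of arrowhead matrices [11].

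The closest earlier work with a cost independent of all numerical parameters is *sign determination* [3, 7]. It finds the sign patterns of $s$ polynomials at the real roots of another, all of degree at most $d$. The best bound known to us is $O(sd^2\log^3d)$, due to Perrucci [16].

This paper has three aims:

- (i) to reduce that bound to $O((s+d)d\log^3d)$ when all the roots are real, while computing the values to relative accuracy as well as their signs (Theorem 3.2);
- (ii) to deduce that singular vector entries and the errors (1) can be computed to relative accuracy, at a cost depending only on the dimensions and the tolerance (Theorem 4.2 and Corollary 4.3);
- (iii) to prove that no algorithm achieves (2) at such a cost (Theorem 5.2).

All statements concern deterministic algorithms in **exact real arithmetic**. The operations $+,-,\times,\div,\sqrt{\ }$ and comparisons have unit cost, and the only built-in real constants are 0 and 1. We make no claim about bit complexity or floating point stability. Indeed, the quantities computed can be arbitrarily ill conditioned.

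In §2 we label and order the roots of a polynomial without isolating them. In §3 we prove the evaluation theorem, and in §4 we apply it to matrices. The lower bound is in §5, and §6 concludes.

Logarithms are to base 2 unless indicated, $0<\varepsilon\le1/4$, and all implied constants are absolute. We say that $\hat a$ has *relative error* $\varepsilon$ if $|\hat a-a|\le\varepsilon|a|$. Such an approximation has the correct sign and vanishes exactly when $a$ does. We write

$$\mathcal C(d,\varepsilon)=d^2\log^3d+d^2\log d\,\log\log(1/\varepsilon).$$

## 2. Labeling and Ordering the Roots

Let $p$ be a monic polynomial of degree $d\ge2$, given by its coefficients, whose roots form a set $\Lambda$ of $d$ distinct real numbers. An element of $K=\mathbb R[x]/(p)$ is stored as a polynomial of degree less than $d$ and is regarded as a function on $\Lambda$. Put

$$\langle f,g\rangle=\sum_{\lambda\in\Lambda}f(\lambda)g(\lambda),\qquad\|f\|^2=\langle f,f\rangle.$$

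### 2.1. Polynomial Operations

We use four groups of known results.

**(P1)** A product in $K$ costs $O(d\log d)$. For polynomials of degree at most $d$, each of the following costs $O(d\log^2d)$: inversion in $K$, a gcd, all quotients of the Euclidean algorithm, a product of linear factors, and evaluation or interpolation at $d$ given points [10, Chapters 8–11]. Products, quotients and exponentials of power series to order $N$ cost $O(N\log N)$; see [4]. Square roots supply the roots of unity for the FFT.

**(P2)** For $w\in K$,

$$\frac{wp'\bmod p}{p}=\sum_{\lambda\in\Lambda}\frac{w(\lambda)}{x-\lambda}.\tag{4}$$

Thus $\sum_\lambda w(\lambda)$ is the coefficient of $x^{d-1}$ in the numerator, and an inner product costs $O(d\log d)$. The *Tarski query* $\mathrm{TaQ}(w)=\sum_\lambda\operatorname{sign}w(\lambda)$ is the Cauchy index of (4). It costs $O(d\log^2d)$ [12].

**(P3)** Let $D_j(w)$ be the Hankel determinant of order $j$ of the moments $\sum_\lambda w(\lambda)\lambda^l$, $l\ge0$, with $D_0=1$. The Cauchy–Binet formula gives

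$$D_j(w)=\sum_{S\subset\Lambda,\ |S|=j}\ \prod_{\lambda\in S}w(\lambda)\prod_{\lambda<\mu\ \mathrm{in}\ S}(\lambda-\mu)^2.\tag{5}$$

Suppose $w$ is nonzero at exactly $r$ roots and $D_1,\dots,D_r\ne0$. The second condition always holds if $w\ge0$. Then (4) has a continued fraction $\beta_0/(x-\alpha_0-\beta_1/(x-\alpha_1-\cdots))$ with $r$ levels, and

$$h_j(w):=D_j(w)/D_{j-1}(w)=\beta_0\cdots\beta_{j-1};$$

see [22]. The Euclidean algorithm therefore gives $r$ and all these determinants in $O(d\log^2d)$ operations.

**(P4)** Consider a basis $F_0,\dots,F_{d-1}$ defined by $F_{-1}=0$, a nonzero constant $F_0$, and $F_j=(a_jx+b_j)F_{j-1}+c_jF_{j-2}$ with $a_jc_j\ne0$. Conversion between this basis and the monomials costs $O(d\log^2d)$ in either direction [5, Theorem 1].

Let $q_0,\dots,q_{d-1}$ be the orthonormal polynomials for our inner product. The Stieltjes procedure computes them and their recurrence in $O(d^2\log d)$ operations. The matrix $(q_j(\lambda))$ is orthogonal, so

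$$\sum_jq_j(\lambda)^2=1,\qquad\sum_j\bigl(q_j(\lambda)-q_j(\mu)\bigr)^2=2\quad(\lambda\ne\mu).\tag{6}$$

The $q_j$ therefore distinguish any two roots by a margin that does not depend on the distance between them.

### 2.2. Approximate Indicators

We label each root by an element of $K$ that is close to its indicator function. Splitting $K$ by a sign iteration is an established idea [6]. Here (6) keeps every splitting well conditioned.

**LEMMA 2.1.** *Let $0<\eta\le1/(100d^2)$. In $O(\mathcal C(d,\eta))$ operations one can compute an unordered list of elements $e_\lambda\in K$, one for each root, such that*

$$0\le e_\lambda\le1\ \text{on }\Lambda,\qquad e_\lambda(\lambda)\ge1-\eta,\qquad e_\lambda(\mu)\le\eta\quad(\mu\ne\lambda).$$

*Proof:* We maintain a partition of $\Lambda$, starting with one class. A class $C$ is represented by an element $e$ with values in $[0,1]$, within $\eta$ of the indicator $\chi_C$. Its size $r$ is the integer nearest to $\langle e,1\rangle$. If $r\ge2$, we split $C$ in three steps.

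*Choice of a polynomial.* Put

$$a_j=\langle\chi_C,q_j\rangle/r,\qquad v_j=\sum_{\lambda\in C}(q_j(\lambda)-a_j)^2.$$

By (6) and Parseval's identity, $\sum_jv_j=r-1$. The approximation $\hat v_j=\langle e,q_j^2\rangle-\langle e,q_j\rangle^2/r$ satisfies

$$|\hat v_j-v_j|\le\eta+(2\sqrt{rd}\,\eta+d\eta^2)/r\le2d\eta.$$

One conversion (P4) gives all the $\langle e,q_j\rangle$. The partial sums of the $q_j^2$ in $K$ can be computed once, in $O(d^2\log d)$ operations. The sum of $\hat v_j$ over any range of indices then costs $O(d\log d)$.

Halve the index range repeatedly, keeping the part with the larger average. This finds a $j$ for which $\hat v_j$ is at least the overall average. Hence

$$v_j\ge(r-1)/d-4d\eta\ge r/(3d).$$

*Choice of a threshold.* Let $q_-$ and $q_+$ be the least and greatest values of $q_j$ on $C$. Summing $(q_+-q_j)(q_j-q_-)\ge0$ over $C$ gives

$$v_j/r\le(q_+-a_j)(a_j-q_-).$$

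Each factor is at most 2, so each is at least $1/(6d)$. The number $\langle e,q_j\rangle/r$ is within $1/(200d)$ of $a_j$. The interval of length $1/(4d)$ centered at this number therefore lies in $(q_-,q_+)$.

For an interval $[u,v]$, the quantity $\frac12(\mathrm{TaQ}(q_j-u)-\mathrm{TaQ}(q_j-v))$ counts the roots at which $q_j\in[u,v]$, with weight one half at the endpoints. Halve our interval $\lfloor\log d\rfloor+1$ times, keeping the half with the smaller count. The final count is less than one, and the final length is at least $1/(8d^2)$. The midpoint $\tau$ thus satisfies

$$q_-<\tau<q_+,\qquad |q_j-\tau|\ge1/(16d^2)\ \text{on }\Lambda.$$

*Splitting.* The Newton–Schulz map $N(x)=(3x-x^3)/2$ sends $[-1,1]$ to itself and preserves signs there. It satisfies

$$1-N(x)^2=(1-x^2)^2(4-x^2)/4\le(1-x^2)^2.$$

Apply it $O(\log d+\log\log(1/\eta))$ times in $K$, starting from $(q_j-\tau)/2$. The result $g$ is within $\eta/d$ of $\operatorname{sign}(q_j-\tau)$ on $\Lambda$. Replace $e$ by $e(1+g)/2$ and $e(1-g)/2$. Both new classes are nonempty.

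Every representative is a product of fewer than $d$ factors with values in $[0,1]$, each within $\eta/d$ of an indicator. Its error is therefore at most $\eta$, as required. There are $d-1$ splittings, each costing $O(d\log^3d+d\log d\log\log(1/\eta))$. ∎

The element $2e_\lambda-1$ is positive at $\lambda$ and negative at all other roots. Consequently

$$\operatorname{sign}f(\lambda)=\tfrac12\bigl(\mathrm{TaQ}(f)+\mathrm{TaQ}((2e_\lambda-1)f)\bigr),\tag{7}$$

and an exact sign at one labeled root costs $O(d\log^2d)$.

### 2.3. Order and Differences

Between any two roots, one of the $q_j$ is almost linear and changes by a detectable amount. The next lemma identifies it.

**LEMMA 2.2.** *Let $0<\zeta\le1/2$, $\beta=\zeta/(100d^4)$, and $t_j=\beta^{d-j}$. For distinct roots $\lambda,\mu$, put $g_j=q_j(\lambda)-q_j(\mu)$, and suppose $|\hat g_j-g_j|\le t_0$ for $1\le j<d$. Then some index $l\in\{1,\dots,d-1\}$ satisfies $|\hat g_l|\ge2t_l$. For the least such index,*

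$$\left|(\lambda-\mu)\,q_l'(\lambda)/\hat g_l-1\right|\le\zeta.\tag{8}$$

*Proof:* Since $g_0=0$, (6) gives an index $j\ge1$ with $|g_j|\ge d^{-1/2}\ge3t_j$. So $l$ exists.

Let $I$ be the closed interval between $\lambda$ and $\mu$, of length $\ell$. Let $\omega_j$ be the largest value of $\max_If-\min_If$ over polynomials with $\deg f\le j$ and $\|f\|\le1$. Thus $\omega_0=0$. Write $\mathcal Lf$ for the linear interpolant of $f$ at $\lambda,\mu$. We claim that if $\omega_{j-1}\le1/(4d^2)$, then

$$\max_I|q_j-\mathcal Lq_j|\le16d^2\omega_{j-1}.\tag{9}$$

The roots divide $I$ into fewer than $d$ pieces. The midpoint $z$ of the longest piece is at distance at least $\ell/(2d)$ from $\Lambda$. Write $q_j(x)=q_j(z)+(x-z)f(x)$. Then $\deg f=j-1$ and

$$\|f\|\le(2d/\ell)\bigl(1+\sqrt d\,|q_j(z)|\bigr).$$

Put $u(x)=(x-z)(f(x)-f(z))$ and $E=\max_I|u|$. Since $q_j-u$ is linear, $q_j-\mathcal Lq_j=u-\mathcal Lu$. We have $u(z)=0$ and $|\mathcal Lq_j|\le1$ on $I$, so $|q_j(z)|\le1+E$. Therefore

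$$E\le\ell\,\omega_{j-1}\|f\|\le4d^2\omega_{j-1}+2d^2\omega_{j-1}E.$$

This gives $E\le8d^2\omega_{j-1}$, and (9) follows.

Under the same assumption, splitting off the $q_j$ component of a polynomial gives

$$\omega_j\le\omega_{j-1}+\max_Iq_j-\min_Iq_j\le|g_j|+33d^2\omega_{j-1}.$$

For $1\le j<l$ we have $|g_j|\le3t_j$. Since $132d^2\beta\le1$ and $4\beta\le1/(4d^2)$, induction yields $\omega_j\le4t_j$ for all $j<l$.

By Markov's inequality, a polynomial of degree at most $d$ that is bounded by $M$ on $I$ has derivative bounded by $2d^2M/\ell$ there. Applying this to (9) with $j=l$, we obtain

$$|(\lambda-\mu)q_l'(\lambda)-\hat g_l|\le32d^4\omega_{l-1}+t_0\le129d^4\beta t_l\le\zeta|\hat g_l|.\qquad∎$$

**THEOREM 2.3.** *Let $0<\delta\le1/4$ and $0<\eta\le1/(100d^2)$, and write the roots as $\lambda_1<\dots<\lambda_d$. In $O(\mathcal C(d,\min(\delta,\eta)))$ operations one can compute elements $e_i=e_{\lambda_i}$ as in Lemma 2.1, in this order. At the same cost one can compute numbers $y_1<\dots<y_d$ such that every $y_i-y_j$ approximates $\lambda_i-\lambda_j$ with relative error $\delta$.*

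*Proof:* Take $\zeta$ to be a small constant multiple of $\delta$. Decrease $\eta$ if necessary so that $2d\eta\le t_0$. This is within the stated cost, because $\log\log(1/t_0)=O(\log d+\log\log(1/\delta))$.

Apply Lemma 2.1 and expand every $e_\lambda$ by (P4). The coefficient $\langle e_\lambda,q_j\rangle$ is within $\sqrt d\,\eta$ of $q_j(\lambda)$. Differences of these coefficients can therefore serve as the $\hat g_j$.

To compare $\lambda$ with $\mu$, form $f=q_l'/\hat g_l$ as in Lemma 2.2. By (8), $\operatorname{sign}(\lambda-\mu)=\operatorname{sign}f(\lambda)$, which (7) supplies. Sorting the labels costs $O(d^2\log^3d)$.

It remains to approximate $1/f(\lambda)$ for each consecutive pair. We first build a list of possible magnitudes. Let $z_1\ge\dots\ge z_\nu$, where $\nu=d(d-1)/2$, be the squared differences of the roots. Let $c_k$ be their elementary symmetric functions. Then

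$$z_k/\nu\le c_k/c_{k-1}\le\nu z_k.$$

For the upper bound, remove the largest index from each $k$-subset; that index is at least $k$. For the lower bound, add the least missing index to each $(k-1)$-subset. That index is at most $k$, and each $k$-subset arises at most $k$ times.

Following [4], all the $c_k$ can be computed in $O(d^2\log d)$ operations. Expanding $p'/p$ at infinity gives the power sums of the roots, and hence $W(x)=\sum_ie^{\lambda_ix}$ to order $2\nu$. The product $W(x)W(-x)$ gives the power sums of the $z_k$. Newton's identities, solved by one series exponential, then give the $c_k$.

Sort the numbers $2^sc_k/c_{k-1}$, for all $k$ and all integers $|s|\le\lceil\log4\nu\rceil+1$. This costs $O(d^2\log^2d)$. By (8), $f(\lambda)^{-2}$ is within a factor 4 of some $z_k$. The largest list entry $a\le f(\lambda)^{-2}$ therefore satisfies $1/2<af(\lambda)^2\le1$. Find it by binary search, applying (7) to $1-af^2$ for each trial value $a$.

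Now compute $g=(1+af^2)^{-1}$ in $K$. Its values lie in $(0,1]$, so $\langle e_\lambda,g\rangle$ is within $d\eta$ of $g(\lambda)\in[1/2,2/3]$. Since

$$f(\lambda)^{-2}=a\,g(\lambda)/(1-g(\lambda)),$$

we obtain $|\lambda-\mu|$ with relative error $O(\zeta+d\eta)$, which is at most $\delta$. Each consecutive pair costs $O(d\log^3d)$.

Let the $y_i$ be the partial sums of the computed gaps, with $y_1=0$. Adding positive numbers preserves the relative error bound. ∎

## 3. Evaluation at All the Roots

The $y_i$ cannot simply be substituted for the roots, even after a translation, because $f(\lambda_i)$ may involve arbitrarily severe cancellation. We use the determinants (5) instead. They are computed exactly, and their terms involve only values and differences. If one term dominates each determinant, the values can be read off.

### 3.1. Isolating One Term

We force this dominance by multiplying the weights by a rapidly increasing function of the index. The device is related to the isolation lemma [14] and to Moser's solution of the Toda lattice [13]. Bisection on the slopes of a convex function is also used by Zhu and Nie [23], to select a perturbation that separates eigenvalues.

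Write $w_i=w(\lambda_i)$ for $w\in K$, identify sets of roots with sets of indices, and put $w(S)=\prod_{i\in S}w_i$. Let $0<\delta\le c_0/d^2$, where $c_0$ is a sufficiently small absolute constant, and set

$$b=(d^24^d/\delta)^2.$$

**LEMMA 3.1.** *Suppose $\rho,\kappa\in K$ are given and satisfy*

$$1\le\rho_i\le b^{d+1},\qquad\rho_{i+1}\ge\tfrac b2\rho_i,\qquad\kappa_i\ge1,\qquad|\kappa_i-1-i/d^2|\le\delta.\tag{10}$$

*Let $w\in K$ be nonnegative and not identically zero. In $O(d\log^3d)$ operations one can find an integer $1\le s<8d^3$ and an ordering $i_1,\dots,i_r$ of $\{i:w_i>0\}$ with the following property. For every $j\le r$, the term of $S_j=\{i_1,\dots,i_j\}$ in the expansion (5) of $D_j(w\rho^s)$ is at least $e^{-\delta}D_j(w\rho^s)$.*

*Proof:* Obtain $r$ from (P3), and define

$$\Psi(s)=\sum_{j=1}^r\log_b\frac{D_j(w\rho^{s+1})}{D_j(w\rho^s)}.$$

The $j$th ratio is an average of the numbers $\rho(S)\in[1,b^{(d+1)j}]$. Thus $0\le\Psi\le2d^3$. By the Cauchy–Schwarz inequality, each summand is nondecreasing in $s$.

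Start with the interval $[0,N]$, where $N$ is the power of two in $[4d^3,8d^3)$. Halve it repeatedly, keeping the half on which $\Psi$ increases less. This yields an integer $s\in[1,N]$ with $\Psi(s)-\Psi(s-1)\le1/2$. No logarithms are computed, since the comparisons can be made between products of determinants. Each of the $O(\log d)$ steps costs $O(d\log^2d)$, by repeated squaring and (P3).

Put $u=w\rho^s$. Let $P_j(S)$ be the term of $S$ in $D_j(u)$, divided by $D_j(u)$. This is a probability distribution on the $j$-subsets of the support. By the choice of $s$,

$$\sum_{S,S'}P_j(S)P_j(S')\frac{\rho(S)}{\rho(S')}=\frac{D_j(w\rho^{s+1})\,D_j(w\rho^{s-1})}{D_j(w\rho^s)^2}\le b^{1/2}.\tag{11}$$

Let $S_j$ maximize $P_j$, so that $P_j(S_j)\ge2^{-d}$. If $S$ differs from $S_j$ by one exchange, then $\rho(S)/\rho(S_j)$ or its reciprocal is at least $b/2$. Keeping the corresponding term of (11) gives

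$$P_j(S)/P_j(S_j)\le2\cdot4^db^{-1/2}=2\delta/d^2.\tag{12}$$

To control all the other sets, let $M_j$ be the $r\times j$ matrix with rows $\sqrt{u_i}\,(1,\lambda_i,\dots,\lambda_i^{j-1})$, for $i$ in the support. Let $M'$ consist of the rows in $S_j$ and $M''$ of the remaining rows, and put $Z=M''(M')^{-1}$. By Cramer's rule, the squared entries of $Z$ are the ratios (12). There are at most $d^2/4$ of them. Hence

$$\frac1{P_j(S_j)}=\frac{\det(M_j^TM_j)}{\det(M')^2}=\det(I+Z^TZ)\le\exp\|Z\|_F^2\le e^\delta.$$

Next we show that the sets $S_j$ are nested. Apply Cauchy–Binet to $M_j$ with row $i$ removed. This shows that $P_j(i\in S)$ is the $i$th diagonal entry of the orthogonal projector onto the range of $M_j$. That entry is nondecreasing in $j$. If $i\in S_{j-1}$, then $P_j(i\in S)\ge e^{-\delta}>1/2$. Since also $P_j(S_j)>1/2$, it follows that $i\in S_j$. So $S_j=S_{j-1}\cup\{i_j\}$ for some $i_j$.

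Finally we identify $i_j$. By (10), $1\le\kappa(S)\le(1+2/d)^d<8$. Therefore

$$\left|\frac{D_j(u\kappa)}{D_j(u)}-\kappa(S_j)\right|\le8\delta,\qquad\text{so}\qquad\frac{h_j(u\kappa)}{h_j(u)}=1+\frac{i_j}{d^2}+O(\delta).$$

For small enough $c_0$ the error is below $1/(3d^2)$, and $O(\log d)$ comparisons determine $i_j$. ∎

### 3.2. Algorithm

Take $\delta=c\varepsilon/d^2$, for a sufficiently small absolute constant $c\le c_0$, and take $\eta=\delta/(8d^4b^d)$.

*Preprocessing.* Compute the $e_i$ and $y_i$ of Theorem 2.3. Form

$$\rho=\sum_ib^ie_i,\qquad\kappa=1+d^{-2}\sum_i i\,e_i.$$

Also form $\tilde p=\prod_i(x-y_i)$ and the interpolants $\tilde\rho,\tilde\kappa$ with $\tilde\rho(y_i)=b^i$ and $\tilde\kappa(y_i)=1+i/d^2$.

*Input:* $f\in K$. If $f=0$, return zeros.

**Step 1.** Apply Lemma 3.1 to $w=f^2$, obtaining $s$ and $i_1,\dots,i_r$.

**Step 2.** Set $a_i=0$ for the unlisted indices. For $j=1,\dots,r$ set

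$$a_{i_j}=\left(\frac{h_j(f^2\rho^s)}{b^{s\,i_j}\prod_{l<j}(y_{i_j}-y_{i_l})^2}\right)^{1/2}.$$

**Step 3.** Interpolate $\tilde w(y_i)=a_i$. Apply Lemma 3.1 to $\tilde p,\tilde\rho,\tilde\kappa,\tilde w$, obtaining $s'$ and $i_1',\dots,i_r'$.

**Step 4.** For each $j$, attach the sign of $h_j(f\rho^{s'})$ to $a_{i_j'}$. Return the $d$ resulting numbers.

The following is the main theorem of the paper.

**THEOREM 3.2 (Evaluation at All Roots).** *Let $p$ have degree $d\ge2$ and real roots $\lambda_1<\dots<\lambda_d$. The preprocessing costs $O(\mathcal C(d,\varepsilon))$ operations. Afterwards, for any real polynomial $f$ of degree less than $d$, the algorithm returns $f(\lambda_1),\dots,f(\lambda_d)$, each with relative error $\varepsilon$, in $O(d\log^3d)$ operations.*

*Proof:* We have $\log\log(1/\eta)=O(\log d+\log\log(1/\varepsilon))$, which gives the preprocessing cost. Moreover

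$$|\rho_i/b^i-1|\le db^d\eta=\delta/(8d^3),\qquad|\kappa_i-1-i/d^2|\le\eta.$$

Since the $e_i$ are nonnegative, (10) holds. Also $\rho_i^s=b^{si}(1+O(\delta))$ for $s<8d^3$. The elements $\tilde\rho,\tilde\kappa$ satisfy (10) by construction.

*Magnitudes.* The dominant terms of $D_j(f^2\rho^s)$ and $D_{j-1}(f^2\rho^s)$ belong to nested sets. Dividing them gives

$$h_j(f^2\rho^s)=f_{i_j}^2\,\rho_{i_j}^s\prod_{l<j}(\lambda_{i_j}-\lambda_{i_l})^2\,\bigl(1+O(\delta)\bigr).$$

Hence $a_i=|f_i|(1+O(d\delta))$ for every $i$, including those with $f_i=0$. For small $c$ this relative error is at most $\varepsilon$.

*Signs.* Compare the expansion (5) of $D_j(f\rho^{s'})$ at the nodes $\lambda_i$ with that of $D_j(\tilde w\tilde\rho^{s'})$ at the nodes $y_i$. Corresponding terms agree in absolute value up to a factor $1+O(d^2\delta)$. For small $c$ this factor lies in $[1/2,2]$.

In the second expansion, the terms other than that of $\{i_1',\dots,i_j'\}$ sum to at most $e^\delta-1$ times that term. In the first, their absolute values therefore sum to at most $4(e^\delta-1)<1$ times its absolute value. Consequently

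$$\operatorname{sign}D_j(f\rho^{s'})=\prod_{l\le j}\operatorname{sign}f_{i_l'}\ne0\qquad(1\le j\le r).$$

So (P3) applies in Step 4, and the signs are correct.

*Cost.* Only the products in Step 2 need comment. Divide the list $i_1,\dots,i_r$ into halves. Form $\prod(x-y_i)$ over the first half, evaluate it at the nodes of the second half, and recurse on both halves. By (P1) this costs $O(d\log^3d)$. ∎

With $\varepsilon=1/4$, the ordered sign table of $s$ polynomials costs $O((s+d)d\log^3d)$ operations. In particular, the Thom encodings [7] of all the roots of $p$, which are the signs of its derivatives at the roots, cost $O(d^2\log^3d)$. This is within a factor $O(\log^3d)$ of the size of the table. Unlike the bound in [16], ours requires all roots of $p$ to be real.

## 4. Singular Vectors and Subspace Errors

### 4.1. Tridiagonal Matrices

**THEOREM 4.1.** *Let $T$ be real symmetric tridiagonal of order $n\ge2$. In $O(\mathcal C(n,\varepsilon))$ operations one can compute its ordered eigenvalues and all their differences with relative error $\varepsilon$. Moreover, $T$ has an orthogonal matrix $X$ of correspondingly ordered eigenvectors such that, after this computation, all entries of $X^Tz$ can be found with relative error $\varepsilon$ in $O(n\log^3n)$ operations, for any $z\in\mathbb R^n$.*

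*Proof:* Suppose first that all off-diagonal entries are nonzero. Then the characteristic polynomial $p$ has simple real roots. The first $n-1$ rows of $(T-xI)(F_0,\dots,F_{n-1})^T=0$, with $F_0=1$, define a basis as in (P4). The unit eigenvector $x_i$ with positive first entry satisfies

$$x_i^Tz=\frac{\sum_jz_{j+1}F_j(\lambda_i)}{\bigl(\sum_jF_j(\lambda_i)^2\bigr)^{1/2}}.$$

Compute $p$ and $\sum_jF_j^2\bmod p$ in $O(n^2\log n)$ operations, and use Theorem 3.2 with tolerance $\varepsilon/4$. The denominators are evaluated once. The numerators need one conversion and one evaluation for each $z$. Evaluating $f=x$ gives the eigenvalues, and the $y_i$ give their differences.

In general, split $T$ into unreduced blocks and treat each separately. Polynomials of degree one are solved exactly. To merge the spectra, preprocess the squarefree part of the characteristic polynomial of $T$. This gives all the distinct eigenvalues and their differences.

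Now evaluate the characteristic polynomial of each block, reduced modulo the squarefree part, at these roots. The zeros are returned exactly, and they locate the eigenvalues of the block in the common order. At most $n$ evaluations are needed. ∎

Taking the coordinate vectors for $z$ gives every entry of $X$ in $O(\mathcal C(n,\varepsilon))$ operations. For fixed $\varepsilon$, this is within a factor $O(\log^3n)$ of the output size.

### 4.2. General Matrices

**THEOREM 4.2 (Componentwise SVD).** *Let $A\in\mathbb R^{m\times n}$, $m\ge n\ge2$, have rank $r$. There is an exact SVD of $A$ for which the following can be computed with relative error $\varepsilon$:*

- *(a) all singular values and all their differences;*
- *(b) every entry of $V$ and of $U_r$;*
- *(c) every entry of $V^TZ$ and $U_r^TW$, for any given matrices $Z,W$ with at most $n$ columns.*

*The number of operations is*

$$O\bigl(mn^2+n^2\log n\,\log\log(1/\varepsilon)\bigr).\tag{13}$$

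*If $A$ is square and bidiagonal, (a) and (b) cost $O(\mathcal C(n,\varepsilon))$.*

*Proof:* Use Householder reflections to compute a tridiagonal matrix $T=Q^TA^TAQ$. Apply Theorem 4.1 with tolerance $\varepsilon/8$, order the eigenvalues decreasingly, and set $V=QX$.

Square roots give the $\sigma_i$, and in particular the exact rank. Unless both values are zero,

$$\sigma_i-\sigma_j=(\sigma_i^2-\sigma_j^2)/(\sigma_i+\sigma_j),$$

which proves (a). For any vectors $z,w$,

$$V^Tz=X^T(Q^Tz),\qquad U_r^Tw=\Sigma_r^{-1}V_r^T(A^Tw).$$

The vectors in parentheses are computed exactly, so Theorem 4.1 gives (c). Coordinate vectors give (b), at a cost of $O(n^2)$ for each row of $V$ or $U_r$. For bidiagonal $A$, take $Q=I$; each row then costs $O(n\log^3n)$. ∎

Part (c) does not follow from part (b) by multiplication, since those products may cancel. It is part (c) that provides the diagnostic.

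**COROLLARY 4.3 (A Posteriori Evaluation for URV and ULV).** *Given $A$, any URV or ULV decomposition of it, and $1\le k<n$, one can decide whether $\sigma_k>\sigma_{k+1}$. If so, one can compute $\sin\theta$ and $\sin\phi$ with relative error $\varepsilon$. The total cost is (13), and condition (2) is not required.*

*Proof:* Theorem 4.2(a) decides the inequality. If it holds, then $k\le r$. The range of $U_k$ then lies in the range of $A$, and hence in that of the left factor. So (1) holds for both decompositions.

Let $M$ be either matrix in (1). Theorem 4.2(c), with tolerance $\varepsilon/(3\sqrt n)$, gives $\hat M$ such that

$$\|\hat M-M\|\le\frac{\varepsilon}{3\sqrt n}\|M\|_F\le\frac\varepsilon3\|M\|.$$

Pad $\hat M$ with zeros to order $n$, and compute its largest singular value with relative error $\varepsilon/3$ by Theorem 4.2(a). The extra cost of the smaller tolerance is absorbed by $mn^2$. ∎

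## 5. The Cost of the Separation Condition

We now compare two tasks: producing accurate subspaces, and producing a decomposition to which the bounds (3) apply.

**COROLLARY 5.1.** *At the cost (13), one can compute a URV decomposition with $\sin\phi\le\sin\theta\le\varepsilon$ for every $k$ such that $\sigma_k>\sigma_{k+1}$. It satisfies (2) whenever $\varepsilon<(\sigma_k-\sigma_{k+1})/(2\sigma_1)$.*

*Proof:* Compute $\hat V$ by Theorem 4.2 with tolerance $c\varepsilon/\sqrt n$, for a small constant $c$. Let $V_R$ be its Gram–Schmidt orthogonalization. A small perturbation of an orthogonal matrix changes its orthogonal QR factor by at most a constant times the perturbation, in the Frobenius norm [19]. So $\|V_R-V\|\le\varepsilon$ and $\sin\theta\le\varepsilon$. Complete the decomposition by a QR factorization of $AV_R$.

Partition $V=[V_k\ V_0]$, and partition $U$ and $\Sigma$ accordingly. The range of $V_{Rk}$ is that of $V_k+V_0P$, where $\|P\|=\tan\theta$. Its image under $A$ is the range of $U_k+U_0\Sigma_0P\Sigma_k^{-1}$, and this is the range of $U_{Rk}$. Hence $\tan\phi\le\tan\theta$. Finally,

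$$\sigma_{\min}(R_k)=\sigma_{\min}(AV_{Rk})\ge\sigma_k-\varepsilon\sigma_1,\qquad\|G\|\le\|AV_{R0}\|\le\sigma_{k+1}+\varepsilon\sigma_1.\qquad∎$$

A preliminary run of Theorem 4.2 estimates $\gamma=(\sigma_k-\sigma_{k+1})/\sigma_1$ within a constant factor. For fixed dimensions, (2) can therefore be achieved in $O(\log\log(1/\gamma))$ operations as $\gamma\to0$. This order is optimal. Consider

$$B=\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix},\qquad A(t)=\begin{bmatrix}B&0\\0&B+tI\end{bmatrix},\qquad0<t\le\tfrac14.$$

The characteristic polynomial of $B$ is $x^3-5x^2+6x-1$. It is irreducible over $\mathbb Q$ and has one root in each of $(0,1)$, $(1,2)$ and $(3,4)$. If $\alpha$ is the largest root, then $A(t)$ has $\sigma_1=\alpha+t$ and $\sigma_2=\alpha$.

**THEOREM 5.2.**

*(a) Suppose an algorithm returns, for every $A(t)$, a URV decomposition satisfying (2) with $k=1$, or a ULV decomposition satisfying the analogous condition. Then it uses $\Omega(\log\log(1/t))$ operations on $A(t)$, for all sufficiently small $t$.*

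*(b) Suppose an algorithm returns $\sigma_1(B)$ with relative error $\varepsilon$, for every input $\varepsilon$. Then it uses $\Omega(\log\log(1/\varepsilon))$ operations, for all sufficiently small $\varepsilon$.*

Part (b) is a lower bound of the kind proved by Renegar [17] for polynomial zeros. We include it because the same argument covers both parts.

*Proof:* In (a), replacing the trailing diagonal block by zero leaves a matrix of rank at most one. That block therefore has norm at least $\sigma_2$. By (2), the absolute value of the leading entry lies in $(\alpha,\alpha+t]$. In (b), put $t=\varepsilon$. After $O(1)$ extra operations, both cases give an algorithm with the single input $t$ and an output $a(t)$ satisfying $|a(t)-\alpha|\le4t$.

Suppose it takes $N$ steps on the input $t_*$. Let $\mathcal P$ be the set of $t\in(0,1/4]$ that produce the same outcomes in all comparisons. With one variable for each intermediate result, $\mathcal P$ is defined by an existential formula. This formula has $O(N)$ variables and $O(N)$ polynomials, of degree at most two and with bounded integer coefficients.

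By effective quantifier elimination [2, Theorem 14.16], such a formula is equivalent to a quantifier-free one whose polynomials lie in $\mathbb Z[t]$ and have coefficients of bit length $2^{O(N)}$. By Cauchy's bound, their nonzero roots have modulus at least $2^{-2^{O(N)}}$. If $t_*$ were smaller than this bound, $\mathcal P$ would contain $(0,t_*]$.

In that case one fixed sequence of operations computes $a(t)$ for all small $t>0$. Consider the convergent Puiseux series in $t$ whose coefficients are real constructible numbers. They form a field that contains $t$ and is closed under square roots of nonnegative elements. Thus $a(t)$ is such a series, and its limit $\alpha$ as $t\to0$ is constructible.

This is impossible, because $\alpha$ has degree three. Therefore $t_*\ge2^{-2^{O(N)}}$, which proves both statements. ∎

On $A(t)$, a number of operations independent of $t$ produces subspaces of any fixed accuracy and measures their errors to any fixed relative accuracy. No such number of operations produces a decomposition satisfying (2).

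## 6. Conclusion

In exact real arithmetic, the subspace errors of a two-sided orthogonal decomposition can be evaluated to relative accuracy whenever $\sigma_k>\sigma_{k+1}$. The cost depends only on the dimensions and the tolerance, and the same is true of the individual entries of the singular vectors in Theorem 4.2. The underlying result evaluates a polynomial at all roots of a real-rooted polynomial in nearly linear time, after nearly quadratic preprocessing. The separation condition behind the bounds of [9] is harder to achieve: in the worst case its cost grows as the double logarithm of the reciprocal gap.

The method is a complexity result and does not replace the inexpensive bounds (3) in floating point work. We leave open whether Theorem 3.2 extends to the real roots of a polynomial that also has nonreal roots, where the bilinear form of §2 becomes indefinite.
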